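# Decision Lists of Opposite Polarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which boolean functions have both a short decision list with monotone terms and a short one with antimonotone terms. Up to quasi-polynomial changes in size, they are exactly the real linear combinations of few terms. Two such lists with $s$ nodes on $n$ variables yield a combination of $(n+1)^{O(\log^2 s)}$ terms. Conversely, a boolean function that is a combination of $s$ terms has a list with $2^{O(\log^{14}(n+s))}$ nodes for every choice of signs of the variables. Neither bound can be made polynomial, and these functions may need exponentially large decision trees. We also show that any two unate decision lists, whatever their signs, can be tested for equivalence in $N^{O(\sqrt{\log N/\log\log N})}$ time, where $N$ counts nodes and variables. In terms of $N$, this is the best bound known even for the special case of monotone duality.

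## 1 Introduction

Guijarro, Lavín and Raghavan [GLR97] studied the decision lists of Rivest [Riv87] under the restriction that no variable is negated. They showed that such lists represent all boolean functions and that two of them can be tested for equivalence in polynomial time. The same holds for any *polarity*, that is, any fixed choice of one sign for each variable.

The choice of polarity matters. Property 2 of [GLR97], applied to a monotone list, produces a list in which every variable is negated, but this list may be exponentially longer. Their equivalence test (Theorem 12) also needs both lists to have the same polarity. This suggests a question that we have not seen asked. *Which functions have short lists in two opposite polarities, and how can one tell that two such lists compute the same function?*

For monotone functions the question is classical, since the two lists amount to a DNF and a CNF. Ehrenfeucht and Haussler [EH89] showed that a function with a short DNF and a short CNF has a decision tree of quasi-polynomial size. Comparing a monotone DNF with a monotone CNF is the monotone duality problem. Fredman and Khachiyan [FK96] solved it in $N^{O(\log N/\log\log N)}$ time. This was recently improved to $N^{O(\sqrt{\log N/\log\log N})}$, with only a polynomial dependence on the number of variables [Dua26]. Polynomial time is impossible unless the Exponential Time Hypothesis fails [KKW26].

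Two features of that case are lost for lists. Terms with different outputs in equivalent lists need not contradict each other. Also, as we show, a function with short lists in both polarities may have no small decision tree.

Our first result is that the right replacement for a decision tree is a real linear combination of terms. The least number of terms in such a combination is called *generalized sparsity* by Chattopadhyay, Dahiya and Lovett [CDL25]. We prove that the following conditions on a total boolean function are equivalent, where "short" and "few" mean quasi-polynomial in the number of variables:

- it has a short monotone list and a short antimonotone list;
- it has a short list in every polarity;
- it is a linear combination of few terms.

Small generalized sparsity was known to give small decision trees, and hence short lists, when the function is monotone [CDL25] or when all terms of the combination have the same polarity [KLMY21]. It does not give small trees in general [CDL25]. Our characterization needs neither assumption.

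The passage from two lists to a combination is algorithmic. Given both lists, one can therefore count satisfying assignments exactly in quasi-polynomial time. Given only a monotone list, counting is #P-hard, as it already is for monotone DNF [Val79].

Our second result is a deterministic equivalence test for two lists of arbitrary polarities. It runs in $N^{O(\sqrt{\log N/\log\log N})}$ time, where $N$ is the number of nodes plus the number of variables. The proof does not use [Dua26], and we claim nothing new for the special case treated there.

Our passage from a combination back to a list is an existence proof. We leave open whether it can be carried out in quasi-polynomial time.

Section 2 fixes notation, and Section 3 collects elementary properties of lists. Section 4 gives the equivalence test and Section 5 the characterization. Section 6 shows that the quasi-polynomial losses cannot be avoided.

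## 2 Definitions

There are $n\ge1$ variables. We identify an assignment with the set of variables it sets to 1, and write $x+v$ and $x-v$ for the addition and removal of a variable. A *subcube* is obtained by fixing some variables; the others are *free*. Logarithms are in base 2.

A *term* is a conjunction of literals on distinct variables, viewed as a 0/1-valued function. A *decision list* is a sequence of *nodes* $\langle t,b\rangle$, where $t$ is a term and $b\in\{0,1\}$. The last node has the empty term. An assignment *reaches* the first node whose term it satisfies, and the list outputs the bit of that node. Lists need not be irredundant.

A *polarity* selects one literal of each variable. A list is *unate* if all its literals belong to one polarity. It is *monotone* if they are all positive and *antimonotone* if they are all negative. In these two cases we identify a term with its set of variables. Thus $x$ satisfies a monotone term $T$ if $T\subseteq x$, and an antimonotone term $Z$ if $Z\cap x=\emptyset$.

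Unless stated otherwise, $L$ is a monotone list and $M$ is an antimonotone list. We write $T(x)$ and $Z(x)$ for the terms of the nodes that $x$ reaches in them. A *witness* is an assignment on which the two lists differ.

A function $f:\{0,1\}^n\to\{0,1\}$ is a *sum of $s$ terms* if $f=\sum_{i=1}^s c_i\sigma_i$ for real numbers $c_i$ and terms $\sigma_i$. These terms may use literals of both signs. The *degree* and the *monomials* of $f$ are those of its multilinear real polynomial.

## 3 Some Properties of Unate Decision Lists

The first property is used throughout.

**Property 1** *If $T(x)\subseteq y\subseteq x$, then $x$ and $y$ reach the same node of $L$. If $x\subseteq y$ and $y\cap Z(x)=\emptyset$, then they reach the same node of $M$.*

**Proof**

In each case $y$ satisfies the term reached by $x$, and every term of the list satisfied by $y$ is satisfied by $x$. □

The next property is the usual conversion of trees to lists (compare [Blu92]).

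**Property 2** *A binary decision tree whose tests are monotone terms is equivalent to a monotone list with one node for each leaf.*

**Proof**

Give each leaf the conjunction of the tests answered "true" on its path. Order the leaves so that true subtrees precede false subtrees. An assignment satisfies the term of its own leaf. The term of any earlier leaf includes a test that the assignment fails. □

**Property 3** *If $L$ and $M$ compute the same function $g$ and all their terms have at most $d$ variables, then $g$ has degree at most $2d^2$.*

**Proof**

Suppose $g$ is not constant, and delete the nodes of $M$ that no assignment reaches. Let $d_b$ be the largest size of a term of $M$ with output $b$, so that $1\le d_0+d_1\le 2d$. We show by induction that $g$ has an ordinary decision tree of depth at most $d(d_0+d_1)$. Depth bounds degree.

Let $\langle T,b\rangle$ be the first node of $L$, and let $\langle Z,1-b\rangle$ be a node of $M$. By Property 1, the complement of $Z$ reaches this node. It therefore has value $1-b$ and does not contain $T$. So $T$ meets $Z$.

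Query all variables of $T$. Every term of $M$ with output $1-b$ disappears or shrinks. Hence each restriction is constant or has a smaller value of $d_0+d_1$. □

The last two properties concern inequivalent lists.

**Property 4** *Suppose $L\not\equiv M$. There are nodes $\langle T_0,a\rangle$ of $L$ and $\langle Z_0,1-a\rangle$ of $M$ such that the subcube $Q_0$ of assignments satisfying both terms contains a witness, and the following hold.*

*(i) Every witness $x\in Q_0$ has $L(x)=a$.*

*(ii) Let $x\in Q_0$ be a witness and $y\in Q_0$ a non-witness. If $y\subset x$, then $L(y)=M(y)=a$. If $y\supset x$, then $L(y)=M(y)=1-a$.*

**Proof**

Choose a witness that minimizes the sum of the positions of the two nodes it reaches, and take those nodes. No assignment of $Q_0$ goes past either of them. By minimality, every witness of $Q_0$ reaches exactly these two nodes. This gives (i), and Property 1 then gives (ii). □

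**Property 5** *Let $x\in Q_0$ be a witness. If $x-v$ and $x+u$ are non-witnesses in $Q_0$, then $v\in T(x+u)$ or $u\in Z(x-v)$.*

**Proof**

Suppose not, and let $y=x-v+u$. Properties 1 and 4(ii) give $L(y)=L(x+u)=1-a$ and $M(y)=M(x-v)=a$. Then $y$ is a witness in $Q_0$ that contradicts Property 4(i). □

## 4 Testing Equivalence

We first compare a monotone list $L$ with an antimonotone list $M$. We define a walk through subcubes, and show that if the lists differ then some walk with a short description ends at a witness. The test tries all short descriptions.

Let $N$ be $n$ plus the total number of nodes. We may assume that $N$ exceeds a suitable constant. Put
$$\tau=\sqrt{\log N/\log\log N},\qquad \theta=N^{-1/\tau}.$$

A *state* is a triple $(Q,\mathcal A,\mathcal B)$, where $Q$ is a subcube, $\mathcal A$ is a set of nodes of $L$, and $\mathcal B$ is a set of nodes of $M$. Let $\mathcal A_v$ and $\mathcal B_v$ be the nodes in these sets whose terms contain $v$.

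A *walk* starts with the subcube satisfying one chosen term from each list, and with $\mathcal A$ and $\mathcal B$ containing all nodes. If $\mathcal B$ is empty or $Q$ is a single point, it stops and outputs the least assignment of $Q$. Otherwise, if $\mathcal A$ is empty, it stops and outputs the greatest assignment of $Q$. In all other cases it takes the first free variable $v$ and uses the first rule that applies.

1. If $|\mathcal B_v|\le\theta|\mathcal B|$, the *ordinary move* fixes $v=1$. An *exception* instead names a term $T$ of $L$, fixes $v=0$, fixes the variables of $T-v$ to 1, and replaces $\mathcal B$ by $\mathcal B_v$.

2. If $|\mathcal A_v|\le\theta|\mathcal A|$, the ordinary move fixes $v=0$. An exception instead names a term $Z$ of $M$, fixes $v=1$, fixes the variables of $Z-v$ to 0, and replaces $\mathcal A$ by $\mathcal A_v$.

3. Otherwise the walk makes a *split*. Either it fixes $v=1$ and removes $\mathcal B_v$ from $\mathcal B$, or it fixes $v=0$ and removes $\mathcal A_v$ from $\mathcal A$.

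These rules are modelled on the decompositions in [FK96]. The product $|\mathcal A||\mathcal B|$ starts below $N^2$, never increases, and is positive before each move. An exception multiplies it by at most $\theta$, and a split by at most $1-\theta$. So a walk has at most $1+2\tau$ exceptions and at most $m=\lceil 1+2\theta^{-1}\ln N\rceil$ splits.

Assume now that $L\not\equiv M$, and take $Q_0$ and $a$ from Property 4. Call a state *good* if $Q\subseteq Q_0$, the subcube $Q$ contains a witness, and the following hold for every witness $x\in Q$ and non-witness $y\in Q$:

- if $y\supset x$, then the node of $L$ reached by $y$ is in $\mathcal A$;
- if $y\subset x$, then the node of $M$ reached by $y$ is in $\mathcal B$.

The starting state with subcube $Q_0$ is good.

**Lemma 6** *A walk that stops in a good state outputs a witness. From a good state, an ordinary move or a split leads to a good state whenever the new subcube contains a witness. If the ordinary move would leave no witness, then some exception leads to a good state.*

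**Proof**

If $\mathcal B$ is empty, then every assignment of $Q$ below a witness is a witness. The case of empty $\mathcal A$ is symmetric, and that of a single point is trivial. This proves the first assertion. The second holds because the nodes removed by a split are not satisfied anywhere in the new subcube.

For the third, by symmetry consider Rule 1. Every witness of $Q$ has $v=0$. Among these witnesses choose $x^*$ so that $x^*+v$ reaches the earliest possible node of $L$, and name $T=T(x^*+v)$. The new subcube $Q'$ contains $x^*$.

Let $x\in Q'$ be a witness, and let $y\subset x$ be a non-witness in $Q'$. We must show that $v\in Z(y)$. The assignment $x+v$ satisfies $T$, so by the choice of $x^*$ it reaches the same node as $x^*+v$. Since $T\subseteq y+v\subseteq x+v$, so does $y+v$.

Both $x+v$ and $y+v$ are non-witnesses, because they lie in $Q$ and have $v=1$. Property 4(ii) now gives
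$$M(y+v)=L(y+v)=L(x+v)=1-a,\qquad M(y)=a.$$
By Property 1, $v\in Z(y)$. □

The exceptions are few enough to be listed, but the splits are not. The next lemma compresses them.

**Lemma 7** *If $L\not\equiv M$, then some walk that outputs a witness can be reconstructed in polynomial time from $L$, $M$ and $O(\tau\log N)$ bits.*

**Proof**

A *1-hint* is a set $T-u$, where $T$ is a term of $L$ and $u$ is a variable. A *0-hint* is a set $Z-v$, where $Z$ is a term of $M$. There are at most $N^2$ hints in all. Put
$$\varepsilon=(\log N)^{-1/4},\qquad r=\left\lceil\frac{\log(m+1)}{\log(1/\varepsilon)}\right\rceil.$$
Since $\log m=O(\tau\log\log N)$, we have $r=O(\tau)$. A sequence of splits is *$b$-describable* if some union of at most $r$ $b$-hints contains, among the variables of these splits, exactly those that received the value $b$.

*The walk.* Start at $Q_0$. Use an exception, chosen as in Lemma 6, only when the ordinary move would leave no witness. Each split has a *preferred* value, which we take unless it would leave no witness. In that case we say that the variable is *forced* to the other value. All states are good, so the output $x$ is a witness.

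The preferences are set in three phases. The walk may stop during any of them.

- Phase 1 prefers 1. It ends as soon as its sequence of splits is not 0-describable.
- Phase 2 prefers 0. It ends as soon as its own sequence of splits is not 1-describable.
- Phase 3 uses a weighted vote, in the manner of Littlestone [Lit88]. All hints start with weight 1. At a split on $v$, we prefer the value $b$ for which the $b$-hints containing $v$ have the larger total weight, with ties going to 1. If $v$ is forced to $1-b$, the $b$-hints containing $v$ get weight 0, and the $(1-b)$-hints containing $v$ have their weights doubled.

Each of the first two phases is specified by its length, the value of its last split, and at most $r$ hints for its earlier splits. It remains to specify Phase 3, if it occurs. Call a $b$-hint *correct* if all its variables have value $b$ in $x$.

*Claim. For every nonempty set $P$ of variables forced to $b$, some correct $b$-hint contains at least $\varepsilon|P|$ of them.*

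Consider $b=1$. Let $U$ be the set of variables given value 0 by the splits of Phase 1. They were all forced. Changing a forced variable in $x$ gives a non-witness in $Q_0$, so Property 5 applies to every $u\in U$ and $v\in P$. The hints $T(x+u)-u$ and $Z(x-v)-v$ are correct.

If the claim fails, then each $u\in U$ belongs to $Z(x-v)-v$ for more than a $1-\varepsilon$ fraction of the $v\in P$. Choose $r$ elements of $P$ independently at random. The probability that their 0-hints fail to cover $U$ is at most $m\varepsilon^r<1$. Correct 0-hints contain no variable of value 1. Hence the whole of Phase 1 is 0-describable, a contradiction. The case $b=0$ is symmetric and uses Phase 2. This proves the claim.

The total weight never increases in Phase 3, and a correct hint never loses weight. A correct hint therefore contains at most $2\log N$ of the variables forced in that phase. By the claim, at most $2\varepsilon^{-1}\log N$ variables are forced to each value in Phase 3. Applying the claim repeatedly, we cover them all with $O(\varepsilon^{-1}\log\log N)=O(\tau)$ correct hints.

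These hints specify Phase 3. A split variable lying in one of them takes the value of that hint, and any other split variable takes its preferred value. The weights can then be updated exactly as in the walk.

The full description consists of the two starting nodes, the variable and node of each exception, and the data for the three phases. It has $O(\tau)$ items of $O(\log N)$ bits each. □

**Algorithm Test_opposite_lists**

1. For each string of the length allowed by Lemma 7, reconstruct the walk it describes. Discard strings that describe no walk.

2. Evaluate $L$ and $M$ on the output of each walk. If they differ, return that assignment.

3. If no witness is found, answer "equivalent".

**Correctness:** Every returned assignment has been checked. If the lists are inequivalent, Lemma 7 shows that some string yields a witness.

**Time Complexity:** There are $N^{O(\tau)}$ strings, and each takes polynomial time. They are examined one at a time, so the space is polynomial.

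**Theorem 8** *Two unate decision lists of any polarities can be tested for equivalence deterministically in $N^{O(\sqrt{\log N/\log\log N})}$ time and polynomial space. The test returns a witness if there is one.*

**Proof**

Complement variables so that the first list is monotone. Let $C$ be the set of variables that are never negated in the second list.

Suppose a witness reaches terms $t$ and $t'$. Set to 0 every variable of $C$ that occurs in neither term. As in [GLR97, Theorem 12], the new assignment still satisfies $t$ and $t'$ and satisfies no new term, so it is still a witness.

It therefore suffices to try one setting of $C$ for each pair of nodes. Each setting leaves a monotone list and an antimonotone list, to which the algorithm applies. □

A monotone DNF is a monotone list. A monotone CNF is an antimonotone list that outputs 0 at the first false clause. The problem in Theorem 8 thus contains monotone duality, and by [KKW26] it has no polynomial-time algorithm unless the Exponential Time Hypothesis fails.

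## 5 Decision Lists and Sums of Terms

We first turn two lists into a sum. Each variable is expanded in one of two classical ways, by its values or by its derivative [DDT78]. A weighting of the nodes decides which.

**Theorem 9** *Let $L$ and $M$ compute the same function $f$ and have $s$ nodes in total. Then $f$ is a sum of at most $(n+1)^{120\lceil\log s\rceil^2}$ terms with integer coefficients. The sum, and the number of satisfying assignments of $f$, can be computed in $(n+1)^{O(\log^2s)}$ time.*

**Proof**

Put $\ell=\lceil\log s\rceil$, $k=20\ell^2$ and $\gamma=\ell/k$. A string $\pi\in\{0,1,\partial\}^j$ defines a function $f_\pi$ of the last $n-j$ variables. The symbols 0 and 1 fix the corresponding variable, and $\partial$ applies the operation $g\mapsto g|_{v=1}-g|_{v=0}$.

At $\pi$, a node of either list has weight 0 if $\pi$ falsifies one of its literals. Otherwise it has weight $2^i$, where $i$ is the number of its variables marked $\partial$. Let $W(\pi)$ be the total weight. The empty terms ensure that $W(\pi)\ge1$.

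Grow a binary tree from the empty string. A string is a leaf if it has length $n$ or contains $k$ symbols $\partial$. At any other string $\pi$, let $v$ be the next variable.

- If the nodes containing $v$ have weight at least $\gamma W(\pi)$, use
$$f_\pi=(1-v)f_{\pi0}+vf_{\pi1}.$$
One child has weight at most $(1-\gamma/2)W(\pi)$. Mark the edge to one such child.
- Otherwise use
$$f_\pi=f_{\pi0}+vf_{\pi\partial},$$
and mark the edge to $\pi\partial$. Here $W(\pi\partial)\le(1+\gamma)W(\pi)$.

Only $\partial$-edges increase the weight. Hence $W(\pi)\le s(1+\gamma)^k\le2^{3\ell}$ throughout the tree.

Suppose $\pi$ contains $k$ symbols $\partial$. Fix variables according to its 0's and 1's, and fix the last $n-j$ variables arbitrarily. Every surviving term of either list has at most $3\ell$ of the remaining $k$ variables. By Property 3, this restriction of $f$ has degree at most $18\ell^2<k$. The corresponding value of $f_\pi$ is the coefficient of the product of all $k$ variables, which is 0. Thus $f_\pi$ vanishes identically.

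At every other leaf, $f_\pi$ is an integer computable from at most $2^k$ values of $f$. Unfolding the two identities writes $f$ as a sum with one term for each such leaf.

If a path has $h$ marked edges of the first kind, then $1\le2^{3\ell}(1-\gamma/2)^h$, so $h\le5k$. A path therefore has at most $6k$ marked edges, and their positions determine it. This leaves at most $(n+1)^{6k}$ leaves, and the time bound follows. Finally, a term with $i$ literals and coefficient $c$ contributes $c2^{n-i}$ to the number of satisfying assignments. □

The converse uses two published results.

- **[NS94]** If a boolean function of degree $d$ changes value under each of $k$ different single-variable changes to one assignment, then $k\le2d^2$.
- **[KLMY21, Theorem 1.1]** There is a constant $C$ with the following property. If a boolean function has at most $R$ monomials, where $R\ge2$, then some set of at most $C\log^5R$ variables meets all its nonconstant monomials.

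Fix a boolean function $f=\sum_{i=1}^sc_i\sigma_i$. For the rest of this section, put $N=n+s$ and $\lambda=\lceil\log N\rceil$. By adding terms with coefficient 0, we may assume that $N$ exceeds a suitable constant.

We assign to each $x$ a term that certifies $f(x)$ near $x$, using few terms in all. We then build a tree of monotone tests that eliminates these certificates.

Let $[x,y]$ be the smallest subcube containing $x$ and $y$. Call $\eta$ *generic for $x$* if every $\sigma_i$ with more than $3\lambda$ literals false at $x$ vanishes on $[x,\eta]$.

**Lemma 10** *Let $Q$ be a subcube containing $x$. A uniformly random $\eta\in Q$ is generic for $x$ with probability at least $1-N^{-2}$. If $\eta$ is generic for $x$, the following hold.*

*(i) For each variable $v$ on which $x$ and $\eta$ differ, let $z_v$ indicate agreement with $x$. As a function of the $z_v$, the restriction of $f$ to $[x,\eta]$ has at most $2^{4\lambda}$ monomials.*

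*(ii) If $y\in[x,\eta]$ and $f(y)\ne f(x)$, then some $y'\in[x,y]$ within Hamming distance $4\lambda$ of $x$ has $f(y')\ne f(x)$.*

**Proof**

A term survives on $[x,\eta]$ only if $\eta$ satisfies all its literals that are false at $x$. So $\eta$ fails to be generic with probability at most $s2^{-3\lambda}\le N^{-2}$.

For generic $\eta$, each surviving term is a product of some variables $z_v$ and at most $3\lambda$ factors $1-z_v$. Expanding gives (i).

For (ii), choose $y'\in[x,y]$ nearest to $x$ with $f(y')\ne f(x)$. Let $B$ be the set on which $y'$ and $x$ differ. On $[x,y']$ we have
$$f=f(x)\pm\prod_{v\in B}(1-z_v),$$
which has at least $2^{|B|}-1$ monomials. Fixing variables does not increase the number of monomials, so (i) gives $|B|\le4\lambda$. □

**Lemma 11** *One can assign to each $x$ a term $\kappa(x)$ satisfied by $x$ so that only $2^{O(\lambda^4)}$ different terms are used and the following holds. If $\eta$ is generic for $x$, and $y$ agrees with $x$ on the variables of $\kappa(x)$ and with $\eta$ elsewhere, then $f(y)=f(x)$.*

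**Proof**

Put $k=20\lambda^2$ and $\gamma=1/(4k)$. Give weight 1 to each $\sigma_i$ and to one extra empty term, and let $W\ge1$ be the current total weight. Starting with $F=\emptyset$, repeatedly perform the first of the following steps that is possible.

1. Take the first variable $v\notin F$ whose terms have total weight at least $\gamma W$. Add $v$ to $F$, and give weight 0 to every term whose literal on $v$ is false at $x$.

2. Take a set $B$ of at most $4\lambda$ variables outside $F$ such that complementing them in $x$ changes $f$. Add $B$ to $F$, and double the weight of every term with a variable in $B$.

When neither is possible, let $\kappa(x)$ be the conjunction of the literals on $F$ that are true at $x$. Then $f$ equals $f(x)$ on all assignments that satisfy $\kappa(x)$ and lie within distance $4\lambda$ of $x$. For $y$ as in the statement, all of $[x,y]$ satisfies $\kappa(x)$, so Lemma 10(ii) gives $f(y)=f(x)$.

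It remains to count the terms. Step 2 multiplies $W$ by at most $1+4\lambda\gamma=1+\lambda/k$. Up to and including its $k$-th use, therefore, $W\le(s+1)e^\lambda\le2^{3\lambda}$.

Suppose it is used $k$ times, with sets $B_1,\dots,B_k$, and consider the weights at that moment. Let $g(z_1,\dots,z_k)$ be the value of $f$ after complementing in $x$ the sets $B_j$ with $z_j=1$. A term of weight 0 has a false literal outside all these sets, so it contributes nothing to $g$. Every other term meets at most $3\lambda$ of the sets. Thus $g$ has degree at most $3\lambda$, while each of its $k$ variables changes its value at 0. This contradicts [NS94]. So Step 2 is used fewer than $k$ times.

In Step 1, one of the two possible values of $v$ would remove weight at least $\gamma W/2$. Call the first such value *costly*. If $x$ takes the costly value $h$ times, then $1\le2^{3\lambda}(1-\gamma/2)^h$, so $h=O(\lambda^3)$.

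The process can be replayed from the sets $B_j$ in order, the values of $x$ on them, and the set of variables with costly values. These data determine $\kappa(x)$ and take $O(\lambda^4)$ bits. □

For a set $R$ of assignments, define
$$\mathcal K_b(R)=\{\kappa(x):x\in R,\ f(x)=b\},\qquad \Psi(R)=|\mathcal K_0(R)|\,|\mathcal K_1(R)|.$$
Put $K=\lfloor2C\lambda(4\lambda)^5\rfloor+1$ and $\delta=1/(8K)$. A term *divides* $R$ if it separates $R$ into two nonempty parts, one of which has $\Psi$-value at most $(1-\delta)\Psi(R)$. The *positive part* of a term is the conjunction of its positive literals.

The next lemma uses conflicts between certificates, as in Yannakakis's clique versus independent set protocol [Yan91]. When conflicts are rare, it uses [KLMY21] to find a frequent variable.

**Lemma 12** *If $f$ is not constant on $R$, then $R$ is divided by a variable or by the positive part of some $\kappa(x)$.*

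**Proof**

Suppose not. Let $Q$ be the smallest subcube containing $R$. Choose $b$ so that $f\ne b$ on at least half of $Q$, and let $\mathcal K=\mathcal K_b(R)$, which is nonempty.

A literal on a free variable of $Q$ occurs in less than a $\delta$ fraction of $\mathcal K$. Otherwise that variable would divide $R$, since the part where the literal is false loses all those certificates.

Next, let $t$ be the positive part of a member of $\mathcal K$. Less than a $\delta$ fraction of $\mathcal K$ negates a variable of $t$. Otherwise $t$ would take both values on $R$, and the part where $t$ is true would lose all those certificates. Consequently, two independent uniform members of $\mathcal K$ contain opposite literals with probability less than $2\delta$.

Draw $K$ members of $\mathcal K$ independently and uniformly. The expected number of conflicting pairs is less than $K/8$, so with probability at least $3/4$ there are at most $K/2$ of them. The probability that some free variable occurs in more than $\lambda$ of the draws is at most $n(2\delta K)^{\lambda+1}\le1/4$.

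Fix an outcome that avoids both bad events, and delete one draw from each conflicting pair. We obtain a sequence of at least $K/2$ terms $\kappa(x_j)$, with $x_j\in R$ and $f(x_j)=b$. No two conflict, and each free variable occurs in at most $\lambda$ of them. Each is satisfiable in $Q$, so some $x^*\in Q$ satisfies them all.

Since $(K+1)N^{-2}<1/2$, Lemma 10 gives an $\eta\in Q$ with $f(\eta)\ne b$ that is generic for $x^*$ and for every $x_j$. Obtain $y_j$ from $\eta$ by setting the variables of $\kappa(x_j)$ so as to satisfy it. By Lemma 11, $f(y_j)=b$. Also, $y_j\in[x^*,\eta]$.

Write $f$ on $[x^*,\eta]$ in the variables $z_v$ of Lemma 10(i), taken for $x^*$. The point $\eta$ is $z=0$, and $y_j$ has $z_v=1$ only on variables of $\kappa(x_j)$. As $f(y_j)\ne f(\eta)$, some nonconstant monomial has all its variables in $\kappa(x_j)$.

By [KLMY21], a set of at most $C(4\lambda)^5$ free variables meets all nonconstant monomials, and hence every $\kappa(x_j)$. Therefore $K/2\le\lambda C(4\lambda)^5$, contrary to the choice of $K$. □

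**Theorem 13** *If $f:\{0,1\}^n\to\{0,1\}$ is a sum of $s$ terms, then in every polarity $f$ has a decision list with $2^{O(\log^{14}(n+s))}$ nodes.*

**Proof**

Complementing variables preserves the hypothesis, so it suffices to find a monotone list. Starting from the whole cube, apply Lemma 12 recursively until $f$ is constant on every part. This gives a tree whose tests are monotone terms.

No test is repeated on a path, so by Lemma 11 the depth is at most $\Delta=n+2^{O(\lambda^4)}$. At each internal vertex, mark one edge along which $\Psi$ is multiplied by at most $1-\delta$. Since $\Psi$ starts at $2^{O(\lambda^4)}$ or less and is positive at internal vertices, a path has $O(\lambda^4/\delta)=O(\lambda^{10})$ marked edges.

The positions of these edges determine the path. So the tree has at most $(\Delta+1)^{O(\lambda^{10})}=2^{O(\lambda^{14})}$ leaves. Apply Property 2. □

**Corollary 14** *For a sequence of functions $f_n:\{0,1\}^n\to\{0,1\}$, the following are equivalent.*

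*(i) $f_n$ has a monotone list and an antimonotone list with $2^{(\log n)^{O(1)}}$ nodes.*

*(ii) $f_n$ has lists in all polarities, with a common bound of $2^{(\log n)^{O(1)}}$ nodes.*

*(iii) $f_n$ is a sum of $2^{(\log n)^{O(1)}}$ terms.*

**Proof**

Theorem 9 shows that (i) implies (iii), and Theorem 13 that (iii) implies (ii). Condition (i) is part of (ii). □

## 6 Lower Bounds

One polarity is not enough in Corollary 14. The function $\bigvee_{i=1}^m u_iv_i$ has a monotone list with $m+1$ nodes. Its table, as a matrix indexed by $u$ and $v$, has rank $2^m-1$, while each term has rank at most 1.

We next show that the square in Theorem 9 is needed. The examples are iterated read-once formulas, of the kind used against decision trees in [JRSW99].

**Theorem 15** *For arbitrarily large $s$, some function has a monotone list and an antimonotone list with at most $s$ nodes in total, and needs $2^{\Omega(\log^2s)}$ terms in any sum.*

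**Proof**

Let $G=v_1v_2\vee v_3v_4$. Let $F_h$ be the $h$-fold composition of $G$ with itself, on $4^h$ distinct variables. Its degree is $4^h$.

It has a monotone DNF with $p_h$ terms and a monotone CNF with $q_h$ clauses, where $p_0=q_0=1$, $p_{h+1}=2p_h^2$ and $q_{h+1}=4q_h^2$. So $F_{h+1}$ has lists of both polarities with $2^{O(2^h)}$ nodes.

Restrict each bottom copy of $G$ in $F_{h+1}$ independently. Leave a uniformly chosen variable free, set its partner to 1, and set the other pair to 01 or 10 at random. The result is always a copy of $F_h$, so some term of any sum for $F_{h+1}$ must retain degree $4^h$.

Such a term has a literal in each of the $4^h$ bottom copies. Each literal is falsified with probability at least $1/4$. A fixed term therefore retains degree $4^h$ with probability at most $(3/4)^{4^h}$, and the sum has at least $(4/3)^{4^h}$ terms. □

The last example is a directed-graph form of the Sink function of [CMS20], whose large decision tree size is noted in [CDL25]. There is a variable $x_{ij}$ for each ordered pair of distinct vertices in $\{1,\dots,m\}$. Vertex $i$ is a *source* if $x_{ij}=1$ and $x_{ji}=0$ for all $j\ne i$. Let $S_m$ be 1 exactly when there is a source.

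**Theorem 16** *The function $S_m$ is a sum of $m$ terms, and has a monotone list and an antimonotone list with $m^2+1$ nodes each. For large $m$,*

*(a) every ordinary decision tree for $S_m$ has at least $2^{m-1}$ leaves, and*

*(b) in some polarity, every list for $S_m$ has $m^{\Omega(\log m)}$ nodes.*

**Proof**

There is at most one source, which gives the sum. Let $R_i=\bigwedge_{j\ne i}x_{ij}$. List all nodes $\langle R_i\wedge x_{ji},0\rangle$, then all nodes $\langle R_i,1\rangle$, and finally the empty term with output 0. This is correct because, when $R_i$ holds, only $i$ can be a source. The substitution $x_{ij}\mapsto1-x_{ji}$ preserves $S_m$ and gives the antimonotone list.

(a) Consider tournaments, that is, assignments with $x_{ij}\ne x_{ji}$ for all pairs. Say that $i$ *beats* $j$ if $x_{ij}=1$. A fraction $1-m2^{1-m}\ge1/2$ of the tournaments have no source.

For every vertex $i$, the path to a 0-leaf must contradict the term saying that $i$ is a source. Among tournaments reaching that leaf, this fixes an edge directed into $i$. These $m$ edges are distinct, so the leaf receives at most a $2^{-m}$ fraction of the tournaments. The bound follows.

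(b) Put $w=\lfloor(\log m)/4\rfloor$. Fix a tournament $\eta$ with no source in which, for every set $T$ of at most $w$ vertices, at least $\sqrt m$ vertices are beaten by all members of $T$. A random tournament has these properties with high probability, by the Chernoff and union bounds. Take the polarity consisting of the literals false at $\eta$.

For a set $U$ of vertices, reverse every edge of $\eta$ directed into a vertex of $U$, and let $g(U)$ be the resulting value of $S_m$. Then $g(U)=1$ exactly when some member of $U$ is beaten in $\eta$ by all the other members. Each literal of our polarity becomes a test that one particular vertex belongs to $U$. So a list for $S_m$ in this polarity gives a monotone list for $g$ of the same length.

Suppose this length is less than $m^{w/4}/2$. Put each vertex in $U$ independently with probability $m^{-1/4}$. With probability greater than $1/2$, the set $U$ contains no term of the list with more than $w$ vertices. With probability at least $1-(m+1)^we^{-m^{1/4}}$, every set of at most $w$ vertices beats a common vertex of $U$. Fix a set $U$ with both properties.

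Every vertex beats a member of $U$, so $g(U)=0$. The term $T$ reached by $U$ has at most $w$ vertices, so some $i\in U$ is beaten by all members of $T$. Then $g(T+i)=1$. But $T\subseteq T+i\subseteq U$, which contradicts Property 1. □

Part (a) shows that decision trees cannot be added to Corollary 14. Part (b) shows that neither Theorem 13 nor the passage from two opposite polarities to all polarities holds with a polynomial bound.

## References

[Blu92] A. Blum. "Rank-r Decision Trees are a Subclass of r-Decision Lists." Information Processing Letters 42, 183–185, 1992.

[CDL25] A. Chattopadhyay, Y. Dahiya, and S. Lovett. "Exact versus Approximate Representations of Boolean Functions in the De Morgan Basis." arXiv:2507.13963, 2025.

[CMS20] A. Chattopadhyay, N. Mande, and S. Sherif. "The Log-Approximate-Rank Conjecture is False." Journal of the ACM 67(4), 2020.

[DDT78] M. Davio, J.-P. Deschamps, and A. Thayse. "Discrete and Switching Functions." McGraw-Hill, 1978.

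[Dua26] "Monotone Boolean Duality Testing in $N^{O(\sqrt{\log N/\log\log N})}$ Time." arXiv:2612.11633, 2026.

[EH89] A. Ehrenfeucht and D. Haussler. "Learning Decision Trees from Random Examples." Information and Computation 82, 231–246, 1989.

[FK96] M. Fredman and L. Khachiyan. "On the Complexity of Dualization of Monotone Disjunctive Normal Forms." Journal of Algorithms 21, 618–628, 1996.

[GLR97] D. Guijarro, V. Lavín, and V. Raghavan. "Learning Monotone Term Decision Lists." EuroCOLT, Lecture Notes in Computer Science 1208, 1997.

[JRSW99] S. Jukna, A. Razborov, P. Savický, and I. Wegener. "On P versus NP ∩ co-NP for Decision Trees and Read-Once Branching Programs." Computational Complexity 8, 357–370, 1999.

[KKW26] Y. Kobayashi, K. Kurita, and K. Wasa. "An ETH-based Quasipolynomial Lower Bound for Dualization." arXiv:2610.11473, 2026.

[KLMY21] A. Knop, S. Lovett, S. McGuire, and W. Yuan. "Log-rank and Lifting for AND-functions." STOC, 2021. Theorem numbering follows arXiv:2010.08994.

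[Lit88] N. Littlestone. "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm." Machine Learning 2, 285–318, 1988.

[NS94] N. Nisan and M. Szegedy. "On the Degree of Boolean Functions as Real Polynomials." Computational Complexity 4, 301–313, 1994.

[Riv87] R. Rivest. "Learning Decision Lists." Machine Learning 2, 229–246, 1987.

[Val79] L. Valiant. "The Complexity of Enumeration and Reliability Problems." SIAM Journal on Computing 8, 410–421, 1979.

[Yan91] M. Yannakakis. "Expressing Combinatorial Optimization Problems by Linear Programs." Journal of Computer and System Sciences 43, 441–466, 1991.
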